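\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\lx}{\lambda^{\star}}

\title{A simple proof of the joint CLT for UCB data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lu (2025) proved that the pull counts and sample means of a two-armed bandit run by a generalized UCB1 algorithm are jointly asymptotically normal, in every regime of the arm gap. We give a short proof of their theorem in its full generality. It rests on one pathwise observation: the lowest value that the winning index takes late in the run lies between two index values of each arm. We use this observation twice, with two textbook estimates for i.i.d.\ sums, and obtain first the law of large numbers and then the CLT. The number of arms plays no role, so the same proof gives the $K$-arm joint CLT that Chen and Lu stated without proof.

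\medskip
\noindent\textit{Key Words}: multi-armed bandit, UCB, sample adaptivity, joint CLT, pathwise inequality
\end{abstract}

\section{Introduction}

The upper confidence bound (UCB) algorithms for the multi-armed bandit (MAB) are best known for their regret guarantees \citep{auer2002}. A more recent literature asks what the data they collect look like. \citet{kalvit2021}, \citet{khamaru2024} and \citet{han2024} prove laws of large numbers (LLN) for the pull counts, and the last two papers deduce that the sample means are asymptotically normal. \citet{fan2022} prove a CLT for the regret when the arm gap is fixed.

\citet{chenlu2025} found the joint limit law of the counts and the sample means for two arms. Their theorem lets the gap vary with the horizon and covers a wide class of exploration functions. Later work bounds the standard deviation of the counts \citep{chenlu2026} and, for $K$ arms with fixed gaps, derives the sample bias from a second-order approximation of the counts \citep{wangchenlu2026}. To our knowledge, the original proof remains the only one at this level of generality. It is a long boundary-crossing analysis, and this paper replaces it with a short direct argument.

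\paragraph{The problem (informal).}
At each epoch $t\le T$, the algorithm pulls an arm with the largest index $\bar\mu_{i,t-1}+f(t)/\sqrt{N_{i,t-1}}$. Here $N_{i,t}$ counts the pulls of arm $i$ and $\bar\mu_{i,t}$ is its sample mean. Without noise, the final counts would be close to the \emph{fluid allocation} $n^\star_{i,T}$, which makes all indices equal at time $T$. The task is to show that $N_{i,T}-n^\star_{i,T}$ is, to leading order, a linear function of the errors in the sample means.

\subsection{Contributions}

\paragraph{A short proof of the joint CLT.}
We reprove Theorem~3.1 of \citet{chenlu2025}, restated below as Theorem~\ref{thm:clt}. The original proof (their Appendix~B) builds two random barriers from the expected form of the answer and shows that the counts cross neither. For each barrier it splits the possible crossing times into three ranges, using two tuned sequences, and estimates each range separately. It also bounds second-order Taylor remainders on a truncation event.

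Our proof has no barriers, time ranges or tuned sequences, and it needs no advance knowledge of the limit. It examines the indices only at the last pull of each arm and at one further epoch. The only probabilistic results it quotes, apart from Slutsky's theorem, are Doob's maximal inequality and Lyapunov's CLT.

\paragraph{Any number of arms.}
\citet[Appendix~A]{chenlu2025} derive a $K$-arm joint CLT heuristically and leave its proof for arbitrary gaps open. Our argument is the same for every fixed $K$, so we write it for $K$ arms and obtain that statement too.

\subsection{Technical overview}\label{sec:overview}

\paragraph{A minimax epoch.}
Let $I_{i,t}$ be the index of arm $i$ at epoch $t$, and let $\tau_i$ be the epoch of its last pull. Let $H$ be the lowest value of the winning index from epoch $\min_i\tau_i$ onward, and let $s$ be an epoch at which it is attained. At epoch $s$ no index exceeds $H$. At epoch $\tau_i$ arm $i$ wins, so its index is at least $H$. Hence
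\begin{equation}\label{eq:idea}
I_{i,s}\ \le\ H\ \le\ I_{i,\tau_i}\qquad\text{for every arm } i.
\end{equation}
The level $H$ is common to all arms, while the outer terms compare arm $i$ with itself. Its mean cancels from that comparison, and only its own noise appears. For this reason the sizes of the gaps do not matter.

The bonus of an arm shrinks faster through sampling than it grows through $f$. Consequently \eqref{eq:idea} forces $f(s)$ to be close to $f(T)$, and the two outer terms nearly agree. An iterated logarithm bound shows that the bonuses agree to relative error $o_p(1)$, which gives the LLN. Once the LLN is known, the noise on the two sides is almost the same. The relative error then improves to $o_p(1/f(T))$, which gives the CLT.

\paragraph{Sources of the ideas.}
\citet{khamaru2024} compare indices at last pulls to prove the LLN when the exploration function does not change with $t$. The description of the fluid allocation by a common level is in \citet{han2024}. The linearization around it, including the resulting $K$-arm formula, is due to \citet{chenlu2025}. Running minima of indices appear as the prevailing charges in the proof of the Gittins index theorem by \citet{weber1992}, and \citet{wangyezhong2026} build them into a modified UCB algorithm. Our estimates for i.i.d.\ sums are classical; the one for random sample sizes is the argument of \citet{anscombe1952} and \citet{renyi1957}. What we add is the use of the minimax epoch to handle a growing exploration function, and the observation that the resulting inequality is accurate enough for the CLT.

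\paragraph{Additional notation.}
All limits are taken as $T\to\infty$. We write $\pto$ and $\dto$ for convergence in probability and in distribution. A term $o_p(a_T)$ tends to zero in probability after division by $a_T$, and a term $O_p(a_T)$ is tight after that division.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives the model, Section~\ref{sec:main} the theorem, and Section~\ref{sec:implications} two consequences of the argument. Appendix~\ref{app:karm} records the $K$-arm limit law. Appendix~\ref{app:proof} contains the complete proof.

\section{Preliminary}\label{sec:prelim}

\paragraph{The MAB model.}
Fix $K\ge2$. In the problem with horizon $T$, arm $i\in\{1,\dots,K\}$ has i.i.d.\ rewards $X^T_{i,1},X^T_{i,2},\dots$ with mean $\mu_i^T$, and its $m$th pull reveals $X^T_{i,m}$. The arms are independent and are labeled so that $\mu_1^T\ge\dots\ge\mu_K^T$. Suppressing $T$, we write
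\[
S_i(m)=\sum_{l=1}^m\bigl(X^T_{i,l}-\mu_i^T\bigr),\qquad z_i(m)=\frac{S_i(m)}{\sqrt m}.
\]

\begin{assumption}[Bandit environment]\label{as:rewards}
For every arm $i$:
\begin{enumerate}
\item The means $\mu_i^T$ are bounded in $T$.
\item $\operatorname{Var}(X^T_{i,1})\to\sigma_i^2\in(0,\infty)$.
\item There is a constant $\sigma$ such that $\E\exp\bigl(u(X^T_{i,1}-\mu_i^T)\bigr)\le\exp(\sigma^2u^2/2)$ for all real $u$ and all $T$.
\end{enumerate}
\end{assumption}

\begin{remark}
\citet{chenlu2025} also assume that the gap is monotone in $T$, which we do not need. Their assumption does not name the sub-Gaussian parameter, but their proof uses one parameter for all $T$, as we do. Some uniformity is necessary. A reward equal to $\pm T$ with probability $1/(2T^2)$ each, and to $0$ otherwise, is sub-Gaussian for each $T$ and has variance $1$. Yet with probability tending to one, every such reward observed by time $T$ is zero.
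\end{remark}

\paragraph{The {\sf generalized UCB1} algorithms.}
Let $N_{i,t}$ and $\bar\mu_{i,t}$ be the number of pulls and the sample mean of arm $i$ after epoch $t$. The first $K$ epochs pull each arm once. At each epoch $t>K$, the algorithm pulls an arm that maximizes
\begin{equation}\label{eq:index}
I_{i,t}=\bar\mu_{i,t-1}+\frac{f(t)}{\sqrt{N_{i,t-1}}}
=\mu_i^T+\frac{f(t)+z_i(N_{i,t-1})}{\sqrt{N_{i,t-1}}}.
\end{equation}
Ties may be broken in any way.

\begin{assumption}[Exploration function]\label{as:f}
On the epochs $t>K$:
\begin{enumerate}
\item $f$ is nondecreasing, and $f(t)/\sqrt{\log\log t}\to\infty$ as $t\to\infty$.
\item $f(t)/t^\beta$ is nonincreasing for some $\beta\in[0,\frac12)$.
\end{enumerate}
\end{assumption}

Together, these conditions imply that $f>0$, that $\beta>0$ and that $f(T)=o(\sqrt T)$.

\section{Main Result}\label{sec:main}

The fluid allocation $(n^\star_{i,T})_{i\le K}$ and the fluid level $h_T$ are defined by
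\begin{equation}\label{eq:fluid}
\mu_i^T+\frac{f(T)}{\sqrt{n^\star_{i,T}}}=h_T\quad(1\le i\le K),\qquad \sum_{i=1}^K n^\star_{i,T}=T.
\end{equation}
We need only the following crude facts about them.

\begin{lemma}[Fluid bounds]\label{lem:fluid}
The system \eqref{eq:fluid} has a unique solution. It satisfies $n^\star_{1,T}\ge T/K$, and for every $i$ we have $n^\star_{i,T}\le n^\star_{1,T}$ and $1/n^\star_{i,T}=O(f(T)^{-2})$.
\end{lemma}

As in \citet{chenlu2025}, we assume throughout that the limits $\lambda_i=\lim n^\star_{i,T}/n^\star_{1,T}\in[0,1]$ exist. Note that $\lambda_1=1$. For two arms we write $\lx=\lambda_2$. This is $0$ in the large gap regime and $1$ in the small gap regime, and moderate gaps give the values in between.

\begin{theorem}[Joint CLT; \citealp{chenlu2025}]\label{thm:clt}
Let $K=2$. Under Assumptions~\ref{as:rewards} and~\ref{as:f},
\[
\begin{pmatrix}
\dfrac{1+(\lx)^{3/2}}{2}\,\dfrac{f(T)}{n^\star_{2,T}}\,\bigl(N_{2,T}-n^\star_{2,T}\bigr)\\[10pt]
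\sqrt{n^\star_{1,T}}\,\bigl(\bar\mu_{1,T}-\mu_1^T\bigr)\\[6pt]
\sqrt{n^\star_{2,T}}\,\bigl(\bar\mu_{2,T}-\mu_2^T\bigr)
\end{pmatrix}
\dto
\mathcal N\left(\mathbf 0,
\begin{pmatrix}
\lx\sigma_1^2+\sigma_2^2 & -\sqrt{\lx}\,\sigma_1^2 & \sigma_2^2\\
-\sqrt{\lx}\,\sigma_1^2 & \sigma_1^2 & 0\\
\sigma_2^2 & 0 & \sigma_2^2
\end{pmatrix}\right).
\]
\end{theorem}

We obtain the theorem from an expansion in terms of sums of deterministic length. Define
\[
Z_i=z_i\bigl(\lceil n^\star_{i,T}\rceil\bigr),\qquad
W_i=\frac{f(T)}{2n^\star_{i,T}}\bigl(N_{i,T}-n^\star_{i,T}\bigr),\qquad
\zeta=\frac{\sum_{j=1}^K\lambda_jZ_j}{\sum_{j=1}^K\lambda_j^{3/2}}.
\]

\begin{prop}[Linear expansion]\label{prop:expansion}
Let $K\ge2$. Under Assumptions~\ref{as:rewards} and~\ref{as:f}, the vector $(Z_1,\dots,Z_K)$ converges in distribution to $\mathcal N\bigl(\mathbf 0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)\bigr)$, and for every $i$,
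\[
W_i=Z_i-\sqrt{\lambda_i}\,\zeta+o_p(1),\qquad
\sqrt{n^\star_{i,T}}\,\bigl(\bar\mu_{i,T}-\mu_i^T\bigr)=Z_i+o_p(1).
\]
\end{prop}

The three statements of this section are proved in Appendix~\ref{app:proof}.

\section{Implications}\label{sec:implications}

\subsection{Equalization of the indices}

Conjecture~1.1 of \citet{chenlu2025} says informally that UCB ends its run with nearly equal indices. For {\sf generalized UCB1} with any number of arms, each final index is within a vanishing fraction of its own standard error of a common level.

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:expansion}, for every $i$,
\[
\bar\mu_{i,T}+\frac{f(T)}{\sqrt{N_{i,T}}}
=h_T+\frac{\zeta}{\sqrt{n^\star_{1,T}}}+o_p\bigl((n^\star_{i,T})^{-1/2}\bigr).
\]
\end{corollary}

\begin{proof}
Subtract $h_T$ from the left side and multiply by $(n^\star_{i,T})^{1/2}$. By \eqref{eq:fluid} and Proposition~\ref{prop:expansion}, the result is
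\[
Z_i+f(T)\bigl[(1+2W_i/f(T))^{-1/2}-1\bigr]+o_p(1)=Z_i-W_i+o_p(1)=\sqrt{\lambda_i}\,\zeta+o_p(1).\qedhere
\]
\end{proof}

\subsection{Rewards with finite variance}

The noise enters the proof only through Lemma~\ref{lem:noise}, so the tail assumption is easy to change.

\begin{corollary}\label{cor:variance}
Suppose that, for each $i$, the law of $X^T_{i,1}-\mu_i^T$ does not depend on $T$. Then Theorem~\ref{thm:clt} and Proposition~\ref{prop:expansion} hold without the sub-Gaussian condition in Assumption~\ref{as:rewards}.
\end{corollary}

The means may still depend on $T$, so all gap regimes are included. The proof is at the end of Appendix~\ref{app:other}.

\section{Conclusion}

The joint CLT for UCB data follows from the pathwise inequality \eqref{eq:idea} and standard facts about i.i.d.\ sums, by one argument for all gap regimes and any fixed number of arms. Our error terms are controlled in probability only. Statements about expectations, such as the bias formulas of \citet{wangchenlu2026}, require moment estimates in addition.

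\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{anscombe1952}
Anscombe, F.~J. (1952). Large-sample theory of sequential estimation. \emph{Proc.\ Cambridge Philos.\ Soc.} 48, 600--607.

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 235--256.

\bibitem[Chen and Lu(2025)]{chenlu2025}
Chen, Y. and Lu, J. (2025). A characterization of sample adaptivity in UCB data. arXiv:2503.04855.

\bibitem[Chen and Lu(2026)]{chenlu2026}
Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

\bibitem[Fan and Glynn(2022)]{fan2022}
Fan, L. and Glynn, P.~W. (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.

\bibitem[Han et~al.(2024)]{han2024}
Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.

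\bibitem[Hartman and Wintner(1941)]{hartman1941}
Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. \emph{Amer.\ J.\ Math.} 63, 169--176.

\bibitem[Kalvit and Zeevi(2021)]{kalvit2021}
Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Khamaru and Zhang(2024)]{khamaru2024}
Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.

\bibitem[R\'enyi(1957)]{renyi1957}
R\'enyi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. \emph{Acta Math.\ Acad.\ Sci.\ Hungar.} 8, 193--199.

\bibitem[Wang, Chen and Lu(2026)]{wangchenlu2026}
Wang, L., Chen, Y. and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

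\bibitem[Wang, Ye and Zhong(2026)]{wangyezhong2026}
Wang, K., Ye, Y. and Zhong, H. (2026). Toward the optimal regret--instability trade-off in multi-armed bandits. arXiv:2608.17841.

\bibitem[Weber(1992)]{weber1992}
Weber, R. (1992). On the Gittins index for multiarmed bandits. \emph{Ann.\ Appl.\ Probab.} 2, 1024--1033.

\end{thebibliography}

\appendix

\section{$K$-arm Extension}\label{app:karm}

Proposition~\ref{prop:expansion} already gives a joint CLT for $K$ arms. The version stated by \citet[Appendix~A]{chenlu2025} differs only in that it scales the count of arm~1 by $n^\star_{2,T}$. Assume, as they do, that the limits $\kappa_j=\lim n^\star_{j,T}/n^\star_{2,T}$ exist for $j\ge2$, and put $\Lambda=\sum_j\lambda_j^{3/2}$. The counts sum to $T$, and $\kappa_j\lambda_l=\kappa_l\lambda_j$ for $j,l\ge2$. Therefore
\[
\widetilde W_1:=\frac{f(T)}{2n^\star_{2,T}}\bigl(N_{1,T}-n^\star_{1,T}\bigr)
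=-\sum_{j\ge2}\frac{n^\star_{j,T}}{n^\star_{2,T}}\,W_j
=\frac1\Lambda\sum_{j\ge2}\kappa_j\bigl(\sqrt{\lambda_j}\,Z_1-Z_j\bigr)+o_p(1).
\]
Let $B$ be the $K\times K$ matrix whose first row holds the coefficients of $Z_1,\dots,Z_K$ in the last expression, and whose other entries are $B_{ij}=\mathbf 1_{\{i=j\}}-\sqrt{\lambda_i}\,\lambda_j/\Lambda$. Let $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$. Then $(\widetilde W_1,W_2,\dots,W_K)$ and the $K$ centered and scaled sample means converge jointly to a centered normal vector with covariance
\[
\begin{pmatrix}BDB^\top&BD\\ DB^\top&D\end{pmatrix}.
\]
This is the covariance that they predicted.

\section{Proof of Theorem~\ref{thm:clt}}\label{app:proof}

We abbreviate $F=f(T)$, $N_i=N_{i,T}$, $n_i=n^\star_{i,T}$, $\mu_i=\mu_i^T$ and $h=h_T$.

\subsection{Helper lemma}

The following standard facts do not involve the algorithm. They are proved in Appendix~\ref{app:other}.

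\begin{lemma}\label{lem:noise}
Let $m_T$ and $t_T$ be positive random integers, which may depend on the rewards in any way.
\begin{enumerate}
\item[(a)] $(Z_1,\dots,Z_K)\dto\mathcal N\bigl(\mathbf 0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)\bigr)$. In particular, $Z_i=O_p(1)$.
\item[(b)] If $m_T\le t_T$ and $t_T\pto\infty$, then $z_i(m_T)/f(t_T)\pto0$.
\item[(c)] If $m_T/n_i\pto1$, then $z_i(m_T)=Z_i+o_p(1)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:expansion} and Theorem~\ref{thm:clt}}

Consider a sample path on which every $N_i\ge2$. The last pull of arm $i$ then occurs at an epoch $\tau_i>K$, and clearly $\tau_i\ge N_i$. Define
\[
H=\min_{\min_j\tau_j\,\le\,t\,\le\,T}\ \max_{i}\ I_{i,t}.
\]
Let $s$ be the first epoch in this range that attains the minimum, and let $M_i=N_{i,s-1}$. The quantity that we will estimate is
\[
r_i=\frac{\sqrt{N_i}\,(H-\mu_i)}{F},
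\]
whose fluid counterpart $\sqrt{n_i}\,(h-\mu_i)/F$ equals $1$. The next lemma bounds it in terms of
\[
\phi=\frac{f(s)}{F},\qquad
x_i=1+\frac{z_i(M_i)}{f(s)},\qquad
y_i=\sqrt{\frac{N_i}{N_i-1}}\left(1+\frac{z_i(N_i-1)}{F}\right).
\]
It is deterministic, and is proved in Appendix~\ref{app:sandwich}.

\begin{lemma}[Sandwich]\label{lem:sandwich}
Suppose that $N_j\ge2$ and $x_j>0$ for all $j$. Put $\gamma=2\beta/(1-2\beta)$ and $\theta=\min_j(x_j/y_j)^\gamma$. Then for every $i$,
\begin{equation}\label{eq:sandwich}
\theta x_i\ \le\ \phi x_i\ \le\ \phi x_i\sqrt{N_i/M_i}\ \le\ r_i\ \le\ y_i .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
The limit law of $(Z_1,\dots,Z_K)$ is Lemma~\ref{lem:noise}(a).

\medskip\noindent\emph{Step 1: every count diverges.}
A most-pulled arm $j$ has $N_j\ge T/K$, so its last pull is at an epoch $\tau\ge T/K$. At that epoch $I_{i,\tau}\le I_{j,\tau}$ for every $i$. By \eqref{eq:index} and Lemma~\ref{lem:noise}(b), with probability tending to one,
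\[
\frac{f(\tau)}{2\sqrt{N_i}}\ \le\ \mu_j-\mu_i+\frac{2F}{\sqrt{T/K-1}} .
\]
The right side is bounded and $f(\tau)\to\infty$. Hence $N_i\pto\infty$. The quantities in Lemma~\ref{lem:sandwich} are thus defined with probability tending to one, and we define them arbitrarily otherwise. Moreover, $s\ge\min_iN_i\pto\infty$.

\medskip\noindent\emph{Step 2: the LLN.}
By Step~1 and Lemma~\ref{lem:noise}(b), all $x_i$ and $y_i$ tend to $1$ in probability, and so does $\theta$. Thus \eqref{eq:sandwich} holds with probability tending to one, and all five of its terms tend to $1$ in probability. It follows that
\begin{equation}\label{eq:first}
\phi\pto1,\qquad M_i/N_i\pto1,\qquad r_i\pto1 .
\end{equation}
Put $\xi=\sqrt{n_1}\,(H-h)$. The definition of $r_i$ and \eqref{eq:fluid} give the identity
\begin{equation}\label{eq:identity}
r_i\sqrt{\frac{n_i}{N_i}}=\frac{\sqrt{n_i}\,(H-\mu_i)}{F}=1+\sqrt{\frac{n_i}{n_1}}\;\frac{\xi}{F}.
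\end{equation}
When all $r_i>0$, this shows that the numbers $N_i/r_i^2-n_i$ all have the sign of $-\xi$. Their sum is $\sum_iN_i(r_i^{-2}-1)=o_p(T)$, so each of them is $o_p(T)$. Since $n_1\ge T/K$, the case $i=1$ of \eqref{eq:identity} gives $\xi/F\pto0$. Since $n_i\le n_1$, \eqref{eq:identity} then gives $N_i/n_i\pto1$ for every $i$.

\medskip\noindent\emph{Step 3: the second use of the sandwich.}
By Step~2, both $M_i/n_i$ and $(N_i-1)/n_i$ tend to $1$ in probability. By Lemma~\ref{lem:noise}(c), both $z_i(M_i)$ and $z_i(N_i-1)$ equal $Z_i+o_p(1)$. Also $f(s)/F\pto1$ by \eqref{eq:first}, and $N_i/(N_i-1)=1+O_p(F^{-2})$ by Lemma~\ref{lem:fluid}. Therefore $x_i$ and $y_i$ are both of the form $1+(Z_i+o_p(1))/F$. Hence $\theta=1+o_p(1/F)$, and \eqref{eq:sandwich} yields
\begin{equation}\label{eq:second}
r_i=1+\frac{Z_i+o_p(1)}{F}.
\end{equation}

\medskip\noindent\emph{Step 4: solving for the counts.}
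By \eqref{eq:identity}, $N_i/n_i=r_i^2\bigl(1+\sqrt{n_i/n_1}\,\xi/F\bigr)^{-2}$. Expanding to first order, with \eqref{eq:second} and $\xi/F\pto0$, we get
\begin{equation}\label{eq:linear}
W_i=\frac F2\left(\frac{N_i}{n_i}-1\right)=Z_i+o_p(1)-\bigl(\sqrt{\lambda_i}+o_p(1)\bigr)\xi .
\end{equation}
Multiply by $n_i/n_1$ and sum over $i$. The left side vanishes because $\sum_iN_i=\sum_in_i$, so
\[
0=\sum_i\lambda_iZ_i+o_p(1)-\Bigl(\sum_i\lambda_i^{3/2}+o_p(1)\Bigr)\xi .
\]
As $\lambda_1=1$, this gives $\xi=\zeta+o_p(1)$, and \eqref{eq:linear} becomes the claimed expansion of $W_i$. Finally, Step~2 and Lemma~\ref{lem:noise}(c) give
\[
\sqrt{n_i}\,(\bar\mu_{i,T}-\mu_i)=\sqrt{n_i/N_i}\;z_i(N_i)=Z_i+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
For $K=2$ we have $\zeta=(Z_1+\lx Z_2)/(1+(\lx)^{3/2})$. The first coordinate of the vector in the theorem is $(1+(\lx)^{3/2})W_2$. By Proposition~\ref{prop:expansion}, the vector equals $(Z_2-\sqrt{\lx}\,Z_1,\ Z_1,\ Z_2)+o_p(1)$, which has the stated normal limit.
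\end{proof}

\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

\begin{proof}
By the definitions of $s$ and $H$, we have $I_{i,s}\le H\le\max_jI_{j,\tau_i}=I_{i,\tau_i}$. Since $f(\tau_i)\le F$, \eqref{eq:index} turns this into
\[
\frac{f(s)+z_i(M_i)}{\sqrt{M_i}}\ \le\ H-\mu_i\ \le\ \frac{F+z_i(N_i-1)}{\sqrt{N_i-1}} .
\]
Multiplying by $\sqrt{N_i}/F$ gives the last two inequalities of \eqref{eq:sandwich}, and shows that $y_i>0$. The second inequality holds because $M_i\le N_i$.

It remains to show that $\phi\ge\theta$. Since $\sum_jM_j<s$ and $\sum_jN_j=T$, some arm $j$ has $N_j/M_j\ge T/s$. Assumption~\ref{as:f} gives $\phi\ge(s/T)^\beta$, that is, $T/s\ge\phi^{-1/\beta}$. For this arm,
\[
y_j\ \ge\ \phi x_j\sqrt{N_j/M_j}\ \ge\ x_j\,\phi^{1-1/(2\beta)}=x_j\,\phi^{-1/\gamma}.
\]
Hence $\phi\ge(x_j/y_j)^\gamma\ge\theta$.
\end{proof}

\subsection{Proof of other results}\label{app:other}

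\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
The system \eqref{eq:fluid} says that $h>\mu_1$, that $n_i=F^2/(h-\mu_i)^2$, and that these numbers sum to $T$. As $h$ increases on $(\mu_1,\infty)$, the sum decreases continuously and strictly from $\infty$ to $0$, so there is exactly one solution. The largest $n_i$ is $n_1$, so $n_1\ge T/K$. Finally, $F/\sqrt{n_i}=\mu_1-\mu_i+F/\sqrt{n_1}=O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) The $Z_i$ are independent. Each is a normalized sum of $\lceil n_i\rceil\to\infty$ centered i.i.d.\ terms, whose variance tends to $\sigma_i^2$ and whose fourth moment is bounded in $T$. These are sufficient conditions for Lyapunov's CLT.

For (b) and (c) we use Doob's inequality: a nonnegative submartingale $Y$ satisfies $\PP(\max_{m\le n}Y_m\ge c)\le\E Y_n/c$. Applied to $\exp(\pm aS_i(m)/(\sigma^2v))$, it gives
\begin{equation}\label{eq:doob}
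\PP\Bigl(\max_{m\le v}|S_i(m)|\ge a\Bigr)\le2\exp\Bigl(-\frac{a^2}{2\sigma^2v}\Bigr)\qquad(a,v>0).
\end{equation}

(b) Put $\ell(m)=\log(2+\log_2m)$ and $L=\sup_{m\ge1}|z_i(m)|/\sqrt{\ell(m)}$. If $L>C$, then $|S_i(m)|\ge C\sqrt{2^q\log(q+2)}$ for some integer $q\ge0$ and some $m\in[2^q,2^{q+1})$. By \eqref{eq:doob},
\[
\PP(L>C)\le2\sum_{q\ge0}(q+2)^{-C^2/(4\sigma^2)}.
\]
This bound does not depend on $T$ and tends to $0$ as $C\to\infty$, so $L=O_p(1)$. By Assumption~\ref{as:f}, $|z_i(m_T)|/f(t_T)\le L\sqrt{\ell(t_T)}/f(t_T)\pto0$.

(c) Put $\nu=\lceil n_i\rceil$ and fix $\epsilon,\delta\in(0,1)$. Applying \eqref{eq:doob} to the sums that run forward and backward from $\nu$ gives
\[
\PP\bigl(|S_i(m_T)-S_i(\nu)|\ge\epsilon\sqrt\nu\bigr)\le\PP\bigl(|m_T-\nu|>\delta\nu\bigr)+4\exp\Bigl(-\frac{\epsilon^2}{2\sigma^2\delta}\Bigr).
\]
Let $T\to\infty$ and then $\delta\to0$. We obtain $z_i(m_T)=\sqrt{\nu/m_T}\,(Z_i+o_p(1))=Z_i+o_p(1)$.
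\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
It suffices to check Lemma~\ref{lem:noise}. Part (a) is now the ordinary CLT. For (b), the law of $L$ does not depend on $T$. Moreover $L<\infty$ almost surely, because centered i.i.d.\ terms with variance $\sigma_i^2<\infty$ satisfy $\limsup_m|z_i(m)|/\sqrt{2\log\log m}=\sigma_i$ almost surely \citep{hartman1941}. For (c), apply Doob's inequality to the squared partial sums. This replaces the exponential term in the last display by $2\sigma_i^2\delta/\epsilon^2$.
\end{proof}

\end{document}
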